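# The Optimal Regret of Hybrid Online Learning with a PAC Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the regret of hybrid online learning, with features drawn i.i.d. from an *unknown* distribution and labels chosen by an adaptive adversary, when the hypothesis class is accessible only through a *batch learning algorithm*. This algorithm may be improper, and it needs to work only on i.i.d. samples with the actual feature distribution. If its excess risk on $n$ examples is $\varepsilon(n)$, we efficiently obtain average regret of roughly $\varepsilon(\sqrt T)$, and we prove that no polynomial-time black-box reduction avoids this quadratic loss. For $\varepsilon(n)=\sqrt{d/n}$, the optimal regret is $\tilde\Theta(\sqrt d\,T^{3/4})$. It becomes $\tilde\Theta(\sqrt d\,K^{1/4}T^{3/4})$ when the distribution shifts across $K$ segments, and $\tilde\Theta(d^{2/5}T^{4/5})$ for contextual bandits with a constant number of arms. Wu, Sima and Szpankowski (2024) obtained the exponents $3/4$ and $4/5$ with an ERM oracle, and both have since been lowered in that model. They turn out to be the exact price of reducing these problems to batch learning.

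## 1 Introduction

In *hybrid* online learning (Lazaric and Munos, 2012), a predictor competes with a hypothesis class on i.i.d. features whose labels are adversarial. The central computational question is how much harder this is than batch learning. Wu, Sima and Szpankowski (2024) addressed it for an unknown feature distribution, assuming an oracle for Empirical Risk Minimization (ERM). They obtained regret $\tilde O(T^{3/4})$ for VC classes and $O(T^{4/5})$ for contextual bandits. Okoroafor, Kleinberg and Kim (2026) gave better rates against constrained adversaries. Buzaglo and Hazan (2026) and Voitovych et al. (2026) then reached $\tilde O(\sqrt T)$ for VC classes, and the former also reached $\tilde O(T^{2/3})$ for bandits.

These results reduce online learning to *optimization*: the oracle must return a best hypothesis on any dataset it receives. A batch learner promises much less. It guarantees small excess risk, only on independent examples, and often only for certain feature distributions. The distinction matters in basic cases. For example, ERM over halfspaces is NP-hard, while halfspaces can be learned improperly in polynomial time to any fixed accuracy under log-concave distributions (Kalai et al., 2008). The transductive reduction of Kakade and Kalai (2005) needs a proper learner for all distributions. Reductions to approximation oracles (Kakade, Kalai and Ligett, 2009; Hazan et al., 2018) also need a guarantee on every input.

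This paper finds the optimal regret when the batch learner itself is the oracle.

**Problem formulation.** Let $\mathcal H\subset[-1,1]^{\mathcal X}$, and let the loss $\ell(\cdot,y)$ be convex and $L$-Lipschitz on $[-1,1]$ for every label $y$. In round $t$, a feature $x_t$ is drawn from an unknown distribution $\mu$, independently of the past. The predictor sees $x_t$, outputs $\hat y_t\in[-1,1]$, and then sees $y_t$. The adversary chooses $y_t$ knowing $x_t$ and the entire past. For $h\in\mathcal H$, define
$$
\mathrm{Reg}_T(h)=\mathbb E\sum_{t=1}^T\big[\ell(\hat y_t,y_t)-\ell(h(x_t),y_t)\big].
$$
We write $\mathrm{Reg}_T$ for the same quantity with $\sup_{h\in\mathcal H}$ inside the expectation.

### 1.1 Results and Techniques

We call a batch learner used as a black box a *PAC oracle* (Definition 2).

**Theorem 1 (Informal).** *Suppose that a PAC oracle has excess risk $\sqrt d\,n^{-\alpha}$ on $n$ examples with feature distribution $\mu$, where $0<\alpha\le\frac12$ and $d\ge1$. An efficient predictor that knows none of $\mu,d,\alpha$ has regret $O(L\sqrt d\,T^{1-\alpha/2})$ against every $h\in\mathcal H$. For $d\gtrsim\log T$, whenever this bound is sublinear, no polynomial-time black-box predictor improves it by more than logarithmic factors. The lower bound holds even if $\mu$ is known, the oracle is proper, and $|\mathcal H|=2$.*

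Competing with the best hypothesis in hindsight adds only the Rademacher complexity of $\mathcal H$ under $\mu$, which no predictor can avoid.

For the upper bound, we turn the learner into a test that detects correlation with $\mathcal H$, as in the connection between learning and refutation (Daniely, Linial and Shalev-Shwartz, 2014; Kothari and Livni, 2018). The predictor tries to keep this test silent on random subsamples of its own residuals, in the spirit of defensive forecasting (Vovk, Takemura and Shafer, 2005). It simulates future rounds by random playout (Rakhlin, Shamir and Sridharan, 2012), using past features as in Wu et al. (2024).

Two difficulties arise. The adversary knows the features used in the simulation, and the residuals are not i.i.d., so the learner's guarantee does not apply to them. Subsampling is known to neutralize adaptivity: Blanc and Valiant (2024) need $O(n^4)$ points for a subsample of size $n$, against adversaries who see the whole sample. The optimal regret requires $O(n^2)$. Our main idea is to use the *square* of the test's passing probability as the relaxation. Squaring creates a variance term in each round, which absorbs the error made in that round. The same inequality, applied once backward and once forward in time, resolves both difficulties.

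For the lower bound, the adversary makes the labels negatively correlated within hidden pairs of features. Independent examples never have this property, so a valid learner may reject samples that show it. We prove that any query carrying enough signal also carries the negative correlation. Quadratic and collision statistics were used to separate adaptive from oblivious contamination by Canonne et al. (2023) and Blanc and Valiant (2024).

**Shifting distributions.** If the feature distribution is constant on each of $K$ unknown segments, the optimal regret for $\alpha=\frac12$ is $\tilde\Theta(\sqrt d\,K^{1/4}T^{3/4})$. Wu et al. (2024) obtained $\tilde O(K^{1/5}T^{4/5})$ with ERM.

**Contextual $K$-arm bandits.** For $\alpha=\frac12$ we obtain regret $O(K^{4/5}d^{2/5}T^{4/5})$, which is optimal in $d$ and $T$ up to logarithms. Wu et al. (2024) asked whether the exponent $4/5$ can be improved. With ERM it can, and it drops to $1/2$ given a context sampler and oblivious costs (Banihashem and Hajiaghayi, 2026). With a PAC oracle it cannot.

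## 2 Notation and Preliminaries

We assume the usual measurability conditions. For a distribution $D$ on $\mathcal X\times\{\pm1\}$ and a function $f:\mathcal X\to[-1,1]$, let
$$
\mathrm{cor}_D(f)=\mathbb E_{(x,z)\sim D}[zf(x)],\qquad \mathrm{opt}_D=\sup_{h\in\mathcal H}\mathrm{cor}_D(h).
$$
Since $|f(x)-z|=1-zf(x)$, the difference $\mathrm{opt}_D-\mathrm{cor}_D(f)$ is the excess risk under absolute loss.

**Definition 2.** Let $\varepsilon:(0,\infty)\to(0,\infty)$ be nonincreasing. A randomized map $\mathcal A$ from samples to functions $\mathcal X\to[-1,1]$ is a *PAC oracle for $(\mathcal H,\mu)$ with curve $\varepsilon$* if, for every $n$ and every $D$ with feature marginal $\mu$,
$$
\Pr_{S\sim D^n}\big[\mathrm{cor}_D(\mathcal A(S))\ge \mathrm{opt}_D-\varepsilon(n)\big]\ge \tfrac23 .
$$

**Black-box predictors.** A black-box predictor accesses $\mathcal H$ only by calling $\mathcal A$ on samples of its choice and evaluating the returned functions. It has *budget $Q$* if it always submits at most $Q$ examples in total. Our predictors run in polynomial time, counting each call and evaluation as one step. Our lower bounds restrict only the budget.

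**Adversaries.** The full-information upper bounds allow $y_t$ to depend even on $\hat y_t$. The full-information lower bounds use an adversary that ignores the predictions.

## 3 Optimal Regret Bounds for Online Learning

Set
$$
\bar\varepsilon(u)=\min\{1,\varepsilon(u)+u^{-1/2}\},\qquad F(T)=\int_0^T\bar\varepsilon(2^{-16}\sqrt u)\,du .
$$
The function $F$ is concave. Let $\mathsf{Rad}_T(\mathcal H,\mu)=\mathbb E\sup_h\sum_{t\le T}\epsilon_th(x_t)$, where the $x_t\sim\mu$ and the uniform signs $\epsilon_t$ are independent. We have not optimized constants.

**Theorem 3.** *There is an efficient black-box predictor that uses no knowledge of $\mu$, $\varepsilon$ or $T$ and has the following guarantee. If $\mathcal A$ is a PAC oracle for $(\mathcal H,\mu)$ with curve $\varepsilon$, then against every adversary and for all $T$,*
$$
\sup_{h\in\mathcal H}\mathrm{Reg}_T(h)\le 23LF(T),\qquad \mathrm{Reg}_T\le 23LF(T)+2L\,\mathsf{Rad}_T(\mathcal H,\mu).
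$$
*In round $t$ it makes $O(t\log t)$ oracle calls, each on $O(\sqrt t)$ examples.*

**Theorem 4.** *Let $Q\ge T\ge20$. Suppose that $n\varepsilon(n)^2$ is nondecreasing and at least $128\ln Q$ on $[1,\infty)$. Let $\mu$ be uniform on $[Q^4]$ and let $\ell$ be the absolute loss. For every black-box predictor with budget $Q$, there are a class $\mathcal H$ of two functions, a proper PAC oracle for $(\mathcal H,\mu)$ with curve $\varepsilon$, and an adversary such that*
$$
\max_{h\in\mathcal H}\mathrm{Reg}_T(h)\ge \frac T8\min\big\{1,\varepsilon(400\sqrt T\ln Q)\big\}-1 .
$$

Substituting $\varepsilon(n)=\sqrt d\,n^{-\alpha}$ gives Theorem 1. The Rademacher term in Theorem 3 is necessary: under absolute loss and uniformly random labels, every predictor has $\mathrm{Reg}_T=\mathsf{Rad}_T(\mathcal H,\mu)$.

### 3.1 Regret Analysis with Side-Information

We first analyze a game with rounds $j=1,\dots,M$, where $M\ge M_0:=2^{31}$. Both players know additional features $\tilde x_1,\dots,\tilde x_M$, drawn i.i.d. from $\mu$ independently of $x_1,\dots,x_M$. Put
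$$
q=\frac1{100\sqrt M},\qquad n=\Big\lfloor\frac{qM}{12}\Big\rfloor,\qquad \gamma=\varepsilon(n)+\frac8{\sqrt n}.
$$
Thus $q^2M=10^{-4}$ and $qM\ge400$.

**A test built from the oracle.** The test receives a multiset $S$ of labeled examples. If $|S|<6n$, it stays silent. Otherwise it orders $S$ at random and takes six consecutive groups of $n$ examples. It runs $\mathcal A$ on each of the first five groups. It raises an alarm if some output has empirical correlation at least $4/\sqrt n$ on the sixth group. Let $\psi(S)$ be the probability of an alarm.

**Fact 1.**

1. *For any features carrying independent uniform labels, $\mathbb E\psi(S)\le0.01$.*
2. *If $S$ consists of at least $6n$ i.i.d. draws from a distribution $D$ with marginal $\mu$ and $\mathrm{opt}_D\ge\gamma$, then $\mathbb E\psi(S)\ge0.99$.*

*Proof.* In the first case, Hoeffding's inequality bounds the alarm probability by $5e^{-8}$. In the second case, except with probability $3^{-5}$, some output has correlation at least $8/\sqrt n$. That output fails to trigger the alarm with probability at most $e^{-8}$. ∎

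**Predictor via a squared relaxation.** After round $j$, the predictor records a *residual* $r_j\in[-1,1]$, defined below. Let $I\subset[M]$ contain each index independently with probability $q$, and let $\zeta_j\in\{\pm1\}$ be independent signs with means $r_j$. We write $\mathbb E_{I,\zeta}$ for the average over these auxiliary variables, with the play of the game held fixed. Define the multiset
$$
S_{\le j}=\{(x_i,\zeta_i):i\in I,\ i\le j\},
$$
and define $S_{<j}$ and $S_{>j}$ in the same way. We use $+$ for multiset union.

Let $\tilde S_{>j}$ be a separate random sample that contains each $\tilde x_i$ with $i>j$ independently with probability $q$, with an independent uniform label. Define
$$
\nu_j(S)=\mathbb E_{\tilde S_{>j}}\big[1-\psi(S+\tilde S_{>j})\big],\qquad R_j=\mathbb E_{I,\zeta}\big[\nu_j(S_{\le j})^2\big].
$$
Then $R_j\in[0,1]$, and Fact 1 gives $R_0\ge0.98$. As a function of $r_j$, the relaxation $R_j$ is affine with slope $-\Delta_j$, where
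$$
\Delta_j=\frac q2\,\mathbb E_{I,\zeta}\Big[\nu_j\big(S_{<j}+(x_j,-1)\big)^2-\nu_j\big(S_{<j}+(x_j,+1)\big)^2\Big].
$$

Start with $W_0=\frac14$ and $\eta=M^{-1/2}$. In round $j$:

1. Compute $\hat\Delta_j$ as the average of $\lceil M\ln M\rceil$ independent unbiased estimates of $\Delta_j$.
2. Set $u_j=\hat\Delta_j/(\eta W_{j-1})$ and predict $\hat y_j=\max\{-1,\min\{1,u_j\}\}$.
3. Choose $g_j\in[-1,1]$ so that $-Lg_j$ is a subgradient of $\ell(\cdot,y_j)$ at $\hat y_j$.
4. Set $r_j=0$ if $|u_j|>1$ and $g_ju_j>0$. Otherwise set $r_j=g_j$.
5. Set $W_j=W_{j-1}(1-\eta r_j\hat y_j)$, which is positive.

To obtain one estimate in step 1, draw $S_{<j}$. Then estimate each square by multiplying the silence indicators of two independent runs of the test, each with its own $\tilde S_{>j}$. This uses at most 20 oracle calls and gives a value in $[-q/2,q/2]$. By Hoeffding's inequality, $|\hat\Delta_j-\Delta_j|>1/(50M)$ has probability at most $2M^{-8}$. Hence, with probability at least $1-2M^{-7}$,
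$$
\sum_{j=1}^M|\hat\Delta_j-\Delta_j|\le0.02. \tag{1}
$$

Step 4 is the one-dimensional constraint reduction of Cutkosky and Orabona (2018), in the form given by Cutkosky (2020). It lets us use a relaxation whose slope we cannot control.

**Fact 2.** *We have $r_ju_j\le r_j\hat y_j$. Moreover, for all $p\in[-1,1]$,*
$$
\ell(\hat y_j,y_j)-\ell(p,y_j)\le Lr_j(p-\hat y_j).
$$

*Proof.* If $|u_j|\le1$, then $u_j=\hat y_j$. Otherwise $r_j\hat y_j\le0$, so $r_ju_j=|u_j|r_j\hat y_j\le r_j\hat y_j$. By convexity, the loss difference is at most $Lg_j(p-\hat y_j)$. If $r_j\ne g_j$, then $r_j=0$ and $g_j\hat y_j=|g_j|\ge g_jp$, so this bound is nonpositive. ∎

**Analysis of the regret.** The first lemma says that replacing the side-information by the actual features costs little, whatever the residuals are.

**Lemma 5 (Approximate admissibility).** *With probability at least $1-e^{-qM}$,*
$$
R_M\ge R_0-\sum_{j=1}^Mr_j\Delta_j-0.03 .
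$$

Let $\mathcal F_j$ be the history through round $j$, including the side-information and the randomness used so far by both players. Let $D_j$ be the conditional law of $(x_j,\zeta_j)$ given $\mathcal F_{j-1}$, and put $\bar D=\frac1M\sum_jD_j$. Although $\bar D$ is random, its feature marginal is always exactly $\mu$. Moreover,
$$
M\,\mathrm{cor}_{\bar D}(h)=\sum_{j=1}^M\mathbb E[r_jh(x_j)\mid\mathcal F_{j-1}]. \tag{2}
$$
The second lemma says that the test still detects correlation in adaptively generated residuals.

**Lemma 6 (Detection under adaptivity).** *With probability at least $1-e^{-qM}$, either $\mathrm{opt}_{\bar D}<\gamma$ or $R_M\le0.09$.*

Both lemmas are proved in Appendix A. Together they give the bound for one epoch.

**Theorem 7.** *The predictor above satisfies*
$$
\mathbb E\Big[M\,\mathrm{opt}_{\bar D}-\sum_{j=1}^Mr_j\hat y_j\Big]\le11M\bar\varepsilon(n).
$$

*Proof.* By Fact 2,
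$$
\sum_jr_j\hat\Delta_j=\sum_j\eta W_{j-1}r_ju_j\le\sum_j\eta W_{j-1}r_j\hat y_j=W_0-W_M .
$$
Suppose that (1) and the conclusions of Lemmas 5 and 6 hold. Then
$$
R_M\ge0.98-(0.25-W_M)-0.02-0.03=0.68+W_M .
$$
Since $W_M>0$, Lemma 6 gives $\mathrm{opt}_{\bar D}<\gamma$. Since $R_M\le1$, we also have $W_M\le0.32$. The inequality $\ln(1-u)\ge-u-u^2$ for $|u|\le\frac12$ yields
$$
-\eta\sum_jr_j\hat y_j-1\le\ln(W_M/W_0)\le1 .
$$
So the quantity in the theorem is at most $M\gamma+2\sqrt M$ on this event.

The quantity is always at most $2M$. The complementary event therefore contributes at most $2M(2e^{-qM}+2M^{-7})\le1$. The expectation is thus at most $\min\{2M,\,M\gamma+2\sqrt M+1\}\le11M\bar\varepsilon(n)$. ∎

### 3.2 Proof of Theorem 3: the Epoch Approach

For $t\le M_0$, predict $0$ and put $r_t=0$. These rounds cost at most $L\min\{T,M_0\}\le LF(T)$.

For $M=M_0,2M_0,4M_0,\dots$, run the predictor of Section 3.1 on rounds $M+1,\dots,2M$, with the first $M$ features as side-information. For the analysis, complete the last epoch with fresh features and $g_t=r_t=0$. Define
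$$
G(h)=\sum_{t\le T}\big(r_th(x_t)-\mathbb E[r_th(x_t)\mid\mathcal F_{t-1}]\big).
$$
By Fact 2 and (2), simultaneously for all $h\in\mathcal H$, the realized regret against $h$ is at most
$$
LF(T)+LG(h)+L\sum_{\text{epochs}}\Big(M\,\mathrm{opt}_{\bar D}-\sum_jr_j\hat y_j\Big).
$$

In each epoch $n\ge\sqrt M/2400$, so
$$
M\bar\varepsilon(n)\le2\int_{M/2}^M\bar\varepsilon(2^{-16}\sqrt u)\,du .
$$
The intervals $(M/2,M]$ are disjoint subsets of $[0,T]$. By Theorem 7, the sum over epochs has expectation at most $22F(T)$. Finally, $\mathbb EG(h)=0$ for each $h$, and symmetrization gives $\mathbb E\sup_hG(h)\le2\mathsf{Rad}_T(\mathcal H,\mu)$ (Appendix C). ∎

### 3.3 Proof of Theorem 4: Hidden Pairs

We describe the construction in a form that also covers bandits. In each of $T\le Q$ rounds, the predictor decides after seeing $x_t$ whether $y_t$ will be *revealed*. At most $N\le T$ labels are revealed. Put
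$$
\Lambda=4\ln Q,\qquad n_0=100\Lambda\sqrt N,\qquad \rho=\tfrac18\min\{1,\varepsilon(n_0)\}.
$$

**The class.** Give each $x\in[Q^4]$ three hidden variables, all independent:

- a mark $m(x)\in\{0,\pm1\}$, where each of $+1$ and $-1$ has probability $\rho/2$;
- a uniform bucket $b(x)\in[N]$;
- a uniform sign $s(x)$.

Let $h(x)=1$ if $m(x)=1$, and $h(x)=-1$ otherwise. Let $\bar h$ be the constant function $\rho-1$. The class is $\mathcal H=\{h,\bar h\}$.

**The adversary.** In round $t$:

1. If $m(x_t)\neq0$, set $y_t=m(x_t)$.
2. If $m(x_t)=0$ and exactly one earlier revealed round $i$ has $m(x_i)=0$ and $b(x_i)=b(x_t)$, set $y_t=-y_is(x_i)s(x_t)$.
3. Otherwise, let $y_t$ be a fresh uniform sign.

**The oracle.** On a sample $(x'_i,z_i)_{i\le n}$, put $w_i=z_is(x'_i)$ and $\tau=n/\sqrt N$. Let $P$ be the number of pairs $i<j$ with $b(x'_i)=b(x'_j)$, and let $U$ be the sum of $w_iw_j$ over these pairs. The oracle returns $h$ if
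$$
\sum_{i\le n}z_i\big(h(x'_i)-\bar h\big)\ge\tfrac12n\varepsilon(n) \tag{3}
$$
and
$$
\text{the features are distinct},\qquad P\le10\tau^2,\qquad U\ge-10\tau. \tag{4}
$$
Otherwise it returns $\bar h$. It skips check (4) if $n>Q$ or if some bucket has $\mu$-mass above $2/N$.

**Lemma 8.** *For every value of the hidden variables, this is a PAC oracle for $(\mathcal H,\mu)$ with curve $\varepsilon$.*

Define the *blind game* by drawing the features without replacement and answering every oracle call with $\bar h$.

**Lemma 9.** *For any predictor with budget $Q$, the actual and blind games can be coupled to coincide with probability at least $1-5Q^{-2}$.*

Both lemmas are proved in Appendix B.

To prove Theorem 4, take $N=T$ and reveal every label. In the blind game, $y_t$ is uniform and independent of $\hat y_t$, while $\mathbb E[y_th(x_t)]=\rho$. The expected regret against $h$ is therefore $\rho T$. Realized regret lies in $[-2T,2T]$, so passing to the actual game changes its expectation by at most $20T/Q^2\le1$. Some fixed value of the hidden variables then gives regret at least $\rho T-1$. ∎

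**Remark.** Two ERM calls would identify both members of this class, after which exponential weights has regret $O(\sqrt T)$. Theorem 4 therefore separates the two oracle models. It is a black-box bound, and its learner uses the promise on the marginal. Theorem 3 also applies to distribution-free learners and to oblivious adversaries, but we do not determine the optimal exponent under either of those additional assumptions.

## 4 Shifting Distributions

Suppose that the horizon is divided into $K$ segments, fixed in advance but unknown to the predictor. Each segment has its own feature distribution, and $\mathcal A$ is a PAC oracle with curve $\varepsilon$ for each of them.

**Proposition 10.** *An efficient black-box predictor that knows $K$ and $T$ achieves*
$$
\sup_h\mathrm{Reg}_T(h)\le23LK\,F(T/K)+O\big(L\sqrt{KT\ln T}\big).
$$
*Under the assumptions of Theorem 4 on $Q$ and $\varepsilon$, every predictor with budget $Q$ has, on some instance with absolute loss, regret at least*
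$$
\frac T{16}\min\big\{1,\varepsilon(400\sqrt{T/K}\ln Q)\big\}-1 .
$$

*Proof.* Start a new copy of the predictor of Theorem 3 in every round. Regard these copies as $T$ experts, each predicting $0$ before it starts. Fixed Share (Herbster and Warmuth, 1998; Cesa-Bianchi and Lugosi, 2006, Section 5.2) has regret $O(L\sqrt{KT\ln T})$ against every sequence of experts with $K-1$ switches. Compare with the copies started at the beginnings of the segments. Theorem 3 and the concavity of $F$ give the upper bound.

For the lower bound, put $N=\lfloor T/K\rfloor$ and play $K$ independent copies of the construction in Section 3.3 on disjoint domains. Let $h$ be the combined function. The oracle applies the rule of the copy containing the sample, and returns $\bar h$ if there is no such copy. Any remaining rounds receive fresh uniform labels, which contribute zero expected regret. Each query is analyzed within one copy, and $KN\le Q$, so the union bounds proving Lemma 9 are unchanged. The regret is at least $\rho KN-1\ge\rho T/2-1$. ∎

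## 5 Contextual $K$-arm Bandits

A policy maps $\mathcal X$ to the simplex $\mathcal D_K$ of distributions over $K$ arms. In round $t$, the adversary sees $x_t\sim\mu$ and the past, including past actions, and chooses $c_t\in[0,1]^K$. The predictor pulls an arm and observes only its cost. Let $\mathrm{Reg}^{\mathsf{bandit}}_T$ be the supremum over $h\in\mathcal H$ of the expected excess cost relative to $h$.

Here a PAC oracle receives $n$ i.i.d. pairs $(x,c)$ with marginal $\mu$. With probability at least $2/3$, it returns a policy whose expected cost exceeds the optimum in $\mathcal H$ by at most $\varepsilon(n)$.

**Theorem 11.** *Let $1\le N\le T$ be an integer. An efficient black-box predictor achieves*
$$
\mathrm{Reg}^{\mathsf{bandit}}_T\le N+92K\,\frac TN\,F(N).
$$
*Under the assumptions of Theorem 4 on $Q$ and $\varepsilon$, for $K\ge2$, every predictor with budget $Q$ has an instance on which*
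$$
\mathrm{Reg}^{\mathsf{bandit}}_T\ge\min\Big\{\frac N4,\ \frac T{64}\min\big\{1,\varepsilon(400\sqrt N\ln Q)\big\}\Big\}-1 .
$$

For $\varepsilon(n)=\sqrt d\,n^{-\alpha}$ and constant $K$, optimizing $N$ in each bound gives $\tilde\Theta(\min\{T,(\sqrt d\,T)^{2/(2+\alpha)}\})$. At $\alpha=\frac12$, the exponent of $T$ is $4/5$.

*Proof of the upper bound.* As in Buzaglo and Hazan (2026), we explore uniformly and learn on the augmented features $(x,a)\sim\mu\times\mathrm{Unif}[K]$. The scalar class consists of the functions $(x,a)\mapsto h(x)[a]$.

Convert a labeled example $((x,a),z)$ into the pair $(x,\frac12\mathbf 1-\frac z2e_a)$. A policy's expected cost is then $\frac12$ minus half its correlation. This gives a PAC oracle for the scalar class with curve $2\varepsilon$. Run Theorem 3 with this oracle and the loss $\ell(\hat y,y)=y\hat y$, where $|y|\le2$. In round $t$:

1. For each arm $a$, compute the scalar prediction $u_t[a]$ at $(x_t,a)$ with fresh randomness, without updating the scalar predictor.
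2. Let $p_t$ be an $\ell_1$-nearest point to $u_t$ in $\mathcal D_K$. Let $v_t$ be a subgradient at $u_t$ of the $\ell_1$-distance to $\mathcal D_K$, so $\|v_t\|_\infty\le1$.
3. With probability $N/T$, pull a uniform arm $a_t$. Update the scalar predictor with feature $(x_t,a_t)$, prediction $u_t[a_t]$ and label $c_t[a_t]+v_t[a_t]$.
4. Otherwise, pull an arm drawn from $p_t$.

As in Cutkosky and Orabona (2018), every $p\in\mathcal D_K$ satisfies
$$
\langle c_t,p_t-p\rangle\le\langle c_t,u_t-p\rangle+\|u_t-p_t\|_1\le\langle c_t+v_t,u_t-p\rangle .
$$
The exploration coin and $a_t$ are independent of $(x_t,c_t,u_t,v_t)$. Hence the expected scalar regret against $h$ equals
$$
\frac N{KT}\,\mathbb E\sum_t\langle c_t+v_t,u_t-h(x_t)\rangle .
$$

Conditioned on the exploration coins, the scalar game has i.i.d. features and a fixed length $N'$. Theorem 3, with $L=2$ and curve $2\varepsilon$, bounds its regret by $92F(N')$. Concavity gives $\mathbb EF(N')\le F(N)$. Exploration adds expected cost at most $N$, which proves the bound.

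*Proof of the lower bound.* Use the construction of Section 3.3. A safe arm costs $\frac14$. A risky arm costs $(1-y_t)/2$, so pulling it reveals $y_t$. Any other arms cost $1$. Call a round *active* if the risky arm has been pulled fewer than $N$ times before it. In inactive rounds, all arms cost $0$.

Identify a function $f:\mathcal X\to[-1,1]$ with the policy that pulls the risky arm with probability $(1+f(x))/2$ and the safe arm otherwise. The oracle rounds each cost vector to a sign with mean $c[\text{safe}]-c[\text{risky}]$ and then applies the rule of Section 3.3. Excess cost is half the correlation deficit, so this oracle is valid by Lemma 8. Lemma 9 applies, with the rounding coins counted among the predictor's coins.

In an active round of the blind game, $h$ has expected cost $\frac14-\frac\rho8$. The predictor has expected cost at least $\frac14$, and exactly $\frac12$ if it pulls the risky arm. Its regret is therefore at least
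$$
\frac\rho8\,\mathbb E[\#\text{active rounds}]+\frac14\,\mathbb E[\#\text{risky pulls in active rounds}].
$$
Either all $T$ rounds are active or there are $N$ such pulls, so this is at least $\min\{\rho T/8,N/4\}$. Passing to the actual game loses at most $1$. ∎

## Appendix A. Proofs of Lemmas 5 and 6

Define $Y(a,\xi,\xi')=2a(\xi-\xi')+\xi^2-q\xi'^2$. Expanding the squares gives
$$
(1-q)a^2+q(a+\xi)^2-(a+q\xi')^2=q\,Y(a,\xi,\xi'). \tag{5}
$$
For $a\in[0,1]$ and $\xi,\xi'\in[-1,1]$, we have $|Y|\le3(|\xi|+|\xi'|)\le6$.

**Lemma 12.**

1. *Let $a\in[0,1]$ be fixed and let $\xi,\xi'$ be i.i.d. in $[-1,1]$. Then*
$$
\mathbb Ee^{-Y(a,\xi,\xi')/72}\le1\qquad\text{and}\qquad\mathbb Ee^{-Y(a,\xi,\mathbb E\xi)/72}\le1 .
$$
2. *For each fixed $I\subset[M]$ and $\zeta\in\{\pm1\}^I$, let $V_{I,\zeta}$ be a random variable with $\mathbb Ee^{-V_{I,\zeta}/72}\le e^{|I|/12}$. Then, with probability at least $1-e^{-qM}$,*
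$$
q\,\mathbb E_I\min_\zeta V_{I,\zeta}\ge-0.03 .
$$

*Proof.* For the first part, $\mathbb EY=(1-q)\mathbb E\xi^2\ge\frac12\mathbb E\xi^2$ and $\mathbb EY^2\le36\,\mathbb E\xi^2$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
$$
\mathbb Ee^{-Y/72}\le1-\frac{\mathbb E\xi^2}{144}+\frac{36\,\mathbb E\xi^2}{72^2}=1 .
$$
The version with $\mathbb E\xi$ follows by Jensen's inequality, because $e^{-Y/72}$ is convex in $\xi'$.

For the second part, Jensen's inequality and $2e^{1/12}\le3$ give
$$
\mathbb E\exp\Big(-\tfrac1{72}\mathbb E_I\min_\zeta V_{I,\zeta}\Big)\le\mathbb E_I\sum_\zeta\mathbb Ee^{-V_{I,\zeta}/72}\le\mathbb E_I3^{|I|}\le e^{2qM}.
$$
By Markov's inequality, $\mathbb E_I\min_\zeta V_{I,\zeta}\ge-216qM$ with the stated probability. Finally, $216q^2M\le0.03$. ∎

**Proof of Lemma 5.** For fixed $(I,\zeta)$, define
$$
a_j=\nu_j(S_{<j}),\qquad \xi_j(x)=\frac12\sum_{z=\pm1}\nu_j\big(S_{<j}+(x,z)\big)-a_j .
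$$
Conditioning on whether $\tilde x_j$ enters the simulated sample shows that $\nu_{j-1}(S_{<j})=a_j+q\xi_j(\tilde x_j)$. Conditioning on whether $j\in I$ and on $\zeta_j$ shows that
$$
\begin{aligned}
R_j+r_j\Delta_j&=\mathbb E_{I,\zeta}\Big[(1-q)a_j^2+\frac q2\sum_{z=\pm1}\nu_j\big(S_{<j}+(x_j,z)\big)^2\Big]\\
&\ge\mathbb E_{I,\zeta}\big[(1-q)a_j^2+q(a_j+\xi_j(x_j))^2\big].
\end{aligned}
$$
Put $Y_j=Y(a_j,\xi_j(x_j),\xi_j(\tilde x_j))$ and $V_{I,\zeta}=\sum_jY_j$. Subtract $R_{j-1}$, apply (5), and sum over $j$:
$$
R_M-R_0+\sum_jr_j\Delta_j\ge q\,\mathbb E_{I,\zeta}V_{I,\zeta}\ge q\,\mathbb E_I\min_\zeta V_{I,\zeta}.
$$

For fixed $(I,\zeta)$, the variable $V_{I,\zeta}$ depends only on the features and the side-information. Condition on $(x_i)_{i\in I}$ and reveal the pairs $(x_j,\tilde x_j)$ in *decreasing* order of $j$. Before step $j$, the number $a_j$, the function $\xi_j$, and all $Y_i$ with $i>j$ are determined.

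If $j\notin I$, then $x_j$ and $\tilde x_j$ are still i.i.d. The first part of Lemma 12 bounds the conditional expectation of $e^{-Y_j/72}$ by $1$. If $j\in I$, then $e^{-Y_j/72}\le e^{1/12}$. Therefore $\mathbb Ee^{-V_{I,\zeta}/72}\le e^{|I|/12}$, and the second part of Lemma 12 completes the proof. ∎

**Proof of Lemma 6.** Given the play of the game, form a ghost sample $S'$ as follows. Independently for each $j$, include a fresh draw from $D_j$ with probability $q$. Let $S'_{\le j}$ be the part with indices at most $j$. Define
$$
v_j(S)=\mathbb E_{S'}\psi(S'_{\le j}+S),\qquad \Gamma_j=\mathbb E_{I,\zeta}\big[v_j(S_{>j})^2\big],\qquad p=\mathbb E_{S'}\psi(S').
$$
Then $\Gamma_0=\mathbb E_{I,\zeta}[\psi(S_{\le M})^2]$ and $\Gamma_M=p^2$.

For fixed $(I,\zeta)$, put $a_j=v_{j-1}(S_{>j})$ and
$$
\begin{aligned}
\xi_j&=\sum_{z=\pm1}\frac{1+zr_j}2\,v_{j-1}\big(S_{>j}+(x_j,z)\big)-a_j,\\
\bar\xi_j&=\mathbb E_{(x,z)\sim D_j}\,v_{j-1}\big(S_{>j}+(x,z)\big)-a_j .
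\end{aligned}
$$
We have $v_j(S_{>j})=a_j+q\bar\xi_j$. Conditioning on whether $j\in I$ and applying Jensen's inequality over $\zeta_j$ gives
$$
\Gamma_{j-1}\ge\mathbb E_{I,\zeta}\big[(1-q)a_j^2+q(a_j+\xi_j)^2\big].
$$
Put $Y_j=Y(a_j,\xi_j,\bar\xi_j)$ and $V_{I,\zeta}=\sum_jY_j$. By (5),
$$
\Gamma_0-\Gamma_M\ge q\,\mathbb E_I\min_\zeta V_{I,\zeta}.
$$

This time we reveal the rounds in *increasing* order. Fix $(I,\zeta)$ and let $\mathcal G_j$ be generated by $\mathcal F_j$ and $(x_i)_{i\in I}$. Then $a_j$ and $\bar\xi_j$ are $\mathcal G_{j-1}$-measurable, and $Y_j$ is $\mathcal G_j$-measurable.

The features after round $j$ are independent of $\mathcal F_j$. Hence, for $j\notin I$, the law of $(x_j,r_j)$ given $\mathcal G_{j-1}$ equals its law given $\mathcal F_{j-1}$. It follows that $\mathbb E[\xi_j\mid\mathcal G_{j-1}]=\bar\xi_j$, so the first part of Lemma 12 gives $\mathbb E[e^{-Y_j/72}\mid\mathcal G_{j-1}]\le1$. For $j\in I$, we again use $e^{-Y_j/72}\le e^{1/12}$. By the second part of Lemma 12, with probability at least $1-e^{-qM}$,
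$$
\mathbb E_{I,\zeta}\,\psi(S_{\le M})\ge\Gamma_0\ge p^2-0.03. \tag{6}
$$

It remains to bound $p$ when $\mathrm{opt}_{\bar D}\ge\gamma$. Replace the Bernoulli$(q)$ number of ghost draws from each $D_j$ by a Poisson$(q)$ number. This changes the law of $S'$ by at most $Mq^2=10^{-4}$ in total variation. The resulting multiset consists of Poisson$(qM)$ many i.i.d. draws from $\bar D$. By Chebyshev's inequality, its size is below $6n\le qM/2$ with probability at most $4/(qM)\le0.01$.

Fact 1 now gives $p\ge0.97$. By (6),
$$
R_M\le1-\mathbb E_{I,\zeta}\,\psi(S_{\le M})\le1-0.97^2+0.03\le0.09 .\qquad∎
$$

## Appendix B. Proofs of Lemmas 8 and 9

**Proof of Lemma 8.** Fix $D$ with marginal $\mu$, and let $\theta=\mathrm{cor}_D(h)-\mathrm{cor}_D(\bar h)$. If $|\theta|\le\varepsilon(n)$, either answer is acceptable. Otherwise, by Hoeffding's inequality, test (3) identifies the sign of $\theta$ except with probability $e^{-n\varepsilon(n)^2/32}\le Q^{-4}$.

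It remains to bound the probability that (4) fails when it is checked. In that case $n\le Q$, and every bucket $a$ has mass $p_a\le2/N$. A repeated feature has probability at most $Q^{-2}$. Since $\mathbb EP\le\tau^2$, the event $P>10\tau^2$ has probability at most $0.1$.

For the condition on $U$, put $\lambda_a=\mathbb E_D[zs(x)\mathbf 1\{b(x)=a\}]$. Then
$$
\mathbb EU=\binom n2\sum_a\lambda_a^2\ge0 .
$$
Only terms of $U$ that share an index can be correlated. Therefore
$$
\mathrm{Var}(U)\le\binom n2\sum_ap_a^2+n(n-1)(n-2)\sum_ap_a\lambda_a^2\le\tau^2+\frac{4n}N\,\mathbb EU .
$$
Chebyshev's inequality gives
$$
\Pr[U<-10\tau]\le\frac{\tau^2+4n\,\mathbb EU/N}{(\mathbb EU+10\tau)^2}\le\frac1{100}+\frac1{10\sqrt N}.
$$
The total failure probability is below $1/3$. ∎

**Proof of Lemma 9.** We show that, with high probability, no query in the blind game satisfies both (3) and (4).

*Step 1: the hidden variables given the predictor's view.* Number the revealed rounds $1,\dots,N'$, where $N'\le N$. Put $\omega_j=y_js(x_j)$. Put $\beta_j=b(x_j)$ if $m(x_j)=0$, and $\beta_j=\bot$ otherwise. Call $i<j$ *paired* if they are the first two indices with some common value $\beta_i=\beta_j\ne\bot$.

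When the predictor decides to reveal a label, the hidden variables of the current feature have not yet affected the blind game. In each of the adversary's three cases, $y_j$ is uniform given the past and $(b(x_j),\beta_j,\omega_j)$. The sign $\omega_j$ equals $-\omega_i$ in case 2 and is a fresh uniform sign in the other cases. Unrevealed labels affect no later round.

We may therefore first generate the features, the predictor's coins, and independent uniform revealed labels. These determine the predictor's entire view, including every query. Conditioned on this view:

- The pairs $(b(x_j),\beta_j)$ are i.i.d. with their original law, and $m(x_j)=y_j\mathbf 1\{\beta_j=\bot\}$.
- Given these pairs, the $\omega_j$ are independent uniform signs, except that paired indices have opposite signs.
- All other points of $\mathcal X$ have independent hidden variables with their original law.

Fix the view and a query with $n\le Q$ distinct features. Put $\sigma_j=zy_j$ if the query contains $(x_j,z)$, and $\sigma_j=0$ otherwise. Let $k_j=\sum_{i\le j}\sigma_i$ and $k=k_{N'}$.

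*Step 2: condition (3) requires large $k$.* The terms in (3) are independent, and each lies in an interval of length $2$. The term of a revealed feature $x_j$ has mean $\rho\sigma_j$, and every other term has mean $0$. By Hoeffding's inequality, their sum is less than $\rho k+n\varepsilon(n)/4$ except with probability $e^{-\Lambda}$.

We may thus assume that $\rho k\ge n\varepsilon(n)/4$. Since $k\le n$ and $\rho\le\varepsilon(n_0)/8$, this forces $n\ge n_0$, and in particular $\tau\ge1$. Since $n\varepsilon(n)^2$ is nondecreasing,
$$
k^2\ge\frac{4n^2\varepsilon(n)^2}{\varepsilon(n_0)^2}\ge4nn_0 . \tag{7}
$$

*Step 3: large $k$ forces a large contribution from the pairs.* Let $Z$ be the sum of $\sigma_i\sigma_j$ over paired indices. Let $B_j$ be the sum of $\sigma_i$ over those $i<j$ for which $\beta_i\ne\bot$ occurs exactly once among $\beta_1,\dots,\beta_{j-1}$. Put $\kappa=(1-\rho)/N$.

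Reveal the $\beta_j$ in order. The increment of $Z$ at step $j$ lies in $\{0,\pm1\}$. It has conditional mean $\kappa\sigma_jB_j$ and conditional second moment at most $|\sigma_j|n/N$. The conditional variances therefore sum to at most $\tau^2$.

By Freedman's inequality (Freedman, 1975), a centered martingale with increments bounded by $2$ and total conditional variance at most $\tau^2$ ends below $-\tau\sqrt{2\Lambda}-\frac43\Lambda$ with probability at most $e^{-\Lambda}$. Outside an event of that probability,
$$
Z\ge\kappa\sum_j\sigma_jB_j-3\Lambda\tau .
$$

Changing one $\beta_i$ changes $B_j$ by at most $2$. By the bounded differences inequality, $|B_j-\mathbb EB_j|\le\sqrt{2N\Lambda}$ for all $j$, except with probability $2Ne^{-\Lambda}$. Since $\kappa n\sqrt{2N\Lambda}\le\Lambda\tau$, we then have
$$
Z\ge\kappa\sum_j\sigma_j\,\mathbb EB_j-4\Lambda\tau .
$$

Now $\mathbb EB_j=\pi_jk_{j-1}$, where $\pi_j=(1-\rho)(1-\kappa)^{j-2}$ for $j\ge2$ and $\pi_1=\pi_2$. This sequence is nonincreasing and lies in $[0.32,1]$. Summation by parts gives
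$$
2\sum_j\pi_j\sigma_jk_{j-1}=\sum_j\pi_j\big(k_j^2-k_{j-1}^2-\sigma_j^2\big)\ge0.32k^2-n .
$$
Using $\frac7{8N}\le\kappa\le\frac1N$, inequality (7), and $nn_0/N=100\Lambda\tau$, we obtain
$$
Z\ge\frac{0.14k^2}N-\frac n{2N}-4\Lambda\tau\ge51\Lambda\tau .
$$

*Step 4: the remaining terms cannot compensate.* Write $U=-Z+U'$, and condition on all buckets and all $\beta_j$. Then $P$ is fixed, and $U'$ is a quadratic form without diagonal terms in independent uniform signs. Each sign is shared by at most two examples. The coefficients therefore have absolute value at most $4$, and their absolute values sum to at most $P$. Hence $\|U'\|_2\le2\sqrt P$.

Hypercontractivity for degree-two polynomials gives $\|U'\|_\Lambda\le(\Lambda-1)\|U'\|_2$ (O'Donnell, 2014, Theorem 9.21). By Markov's inequality, $|U'|\le2e\Lambda\sqrt P$ except with probability $e^{-\Lambda}$. If $P\le10\tau^2$, it follows that
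$$
U\le-51\Lambda\tau+18\Lambda\tau<-10\tau .
$$
So (4) fails whether or not $P\le10\tau^2$.

*Step 5: the coupling.* Each query satisfies both (3) and (4) with probability at most $(2N+3)e^{-\Lambda}\le3Q^{-3}$, and there are at most $Q$ queries. The actual features contain a repetition with probability at most $Q^{-2}$. By Hoeffding's inequality, some bucket has mass above $2/N$ with probability at most $Ne^{-2Q^4/N^2}\le Q^{-2}$. Outside these events, the actual oracle answers every query with $\bar h$, and the two games coincide. ∎

## Appendix C. Symmetrization

We prove $\mathbb E\sup_hG(h)\le2\mathsf{Rad}_T(\mathcal H,\mu)$ by the argument of Rakhlin, Sridharan and Tewari (2011). Condition on $\mathcal F_{t-1}$. Let $(x',r')$ be an independent copy of $(x_t,r_t)$, and let $\epsilon$ be an independent uniform sign. For every bounded $A:\mathcal H\to\mathbb R$,
$$
\begin{aligned}
\mathbb E\sup_h\big[A(h)+r_th(x_t)-\mathbb E[r_th(x_t)]\big]
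&\le\mathbb E\sup_h\big[A(h)+\epsilon\big(r_th(x_t)-r'h(x')\big)\big]\\
&\le\mathbb E\sup_h\big[A(h)+2\epsilon r_th(x_t)\big]\\
&\le\mathbb E\sup_h\big[A(h)+2\epsilon h(x_t)\big].
\end{aligned}
$$
The first step uses Jensen's inequality and exchangeability. The second splits $A$ into two halves. The third holds because the expectation over $\epsilon$ is an even convex function of $r_t\in[-1,1]$.

In the last expression, the law of $(x_t,\epsilon)$ does not depend on the history, so this pair can be replaced by a copy independent of the entire game. Apply the inequality for $t=T,\dots,1$, each time conditioning on the copies already introduced and absorbing them into $A$. This gives the claim. ∎
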